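# Limits of Transient and Steady-State Performance in Voltage Control: An Inverse-Square Law for Noisy Linearized Line Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Cui, Cortés and Shi accelerate decentralized voltage control by adding a learned policy to a safe gradient flow. We determine how far the approach to the optimal steady state can be accelerated on a linearized uniform line feeder with hard inverter limits. The substation voltage and the far-end load fluctuate randomly with amplitude $\sigma$. Let $B=\ln(1+2/\sigma)$, and let $\kappa$ be the condition number of the objective. We prove that every communication-free controller has worst-case expected optimality gap $\Omega((TB)^{-2})$ after $T$ steps, as long as $TB$ is below a small multiple of $\sqrt\kappa$. The controller may know the feeder exactly and may be randomized, discontinuous and of unlimited memory. For $n$ buses, $T\ge3$ and $\sigma\le(3n)^{-4}$, a controller that signals through the grid attains this rate. The lower bound follows from an information inequality valid on every linearized radial feeder. The results are scaling laws, and their constants are far from optimized.

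## I. Introduction

After a change in load, the inverters of a distribution feeder should restore acceptable voltages quickly and settle at an economical operating point. They often have to do so from local measurements, and they must respect their reactive power ratings throughout.

Projected gradient rules reach the optimal steady state from local voltages alone [2], and momentum reduces their iteration count from order $\kappa$ to order $\sqrt\kappa$ [3]. Feng et al. [1] proposed TASRL, which adds a monotone neural policy to a safe gradient flow. They proved convergence to the optimum under a gain condition and reported better transients in simulation. Later work tunes local gains from local trajectories [4], or obtains fixed-time recovery in continuous time from a network-wide quadratic program [5].

Less is known about what cannot be achieved. Feeder depth limits the convergence of a particular local rule [6], and a broad class of local rules has infeasible equilibria [7]. General complexity bounds do not directly apply. Oracle bounds [8] hide the objective's matrix from the algorithm, whereas a learned controller is trained on its own feeder. Diameter bounds [9] need information to travel one hop per step, whereas an injection changes all voltages at once. Cut-set bounds [10], [11] concern networks of point-to-point channels. This leaves the following question.

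> *How fast can any local controller, however it is designed or trained, approach the optimal steady state?*

The key observation is that a feeder behaves like a pair of scalar channels. Everything that happens downstream of a load can be reconstructed from a record taken at the far end, without knowing that load. Everything upstream can be reconstructed from a record taken at the substation. All loads must share these two records. Meanwhile, the capacity limits force many inverters to learn about each large load before it can be compensated. Our contributions are as follows.

- On any linearized radial feeder with noise at both ends, we bound how strongly the injections can correlate with distant loads (Lemma 1).
- On the uniform line, for $TB\le c\sqrt\kappa$, we prove the $(TB)^{-2}$ lower bound, together with bounds on voltage deviation and transient cost (Theorem 1, Corollary 1). The rate bound survives unlimited messages between neighbors if also $T^2B\le cn$.
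- We match the rate when $\sigma\le(3n)^{-4}$ and $T\ge3$ (Proposition 1). For comparison, sampled TASRL has gap $\Omega(1/T)$ under the step-size and horizon conditions of Proposition 2.

To our knowledge, no earlier convergence-rate lower bound for this problem covers arbitrary controllers on a known feeder. Several ingredients are borrowed. The reconstructions are the sweeps of radial power flow [12]. Accumulating information in a reversibly updated state resembles Nayak's argument for quantum automata [13]. Testing against randomly signed bumps is Assouad's method [14]. The upper bound combines signalling through the plant [15] with hashing and computation over an additive channel [16].

Section II gives the model. Section III defines the minimax problem and proves the upper bound, and Section IV proves the lower bound. Section V compares gradient-based controllers with these limits, and Section VI concludes.

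## II. Model and Preliminaries

### A. Branch Flow Model

Consider a tree with substation $0$ and buses $1,\dots,n$. Let $\mathcal P_i$ be the set of lines from the substation to bus $i$, and let $d(i,m)$ be the hop distance. In the linearized model of [1], $v=Xq+v^{env}$, where $X_{im}$ is twice the total reactance of $\mathcal P_i\cap\mathcal P_m$. The injections lie in $\mathcal S_q=\{q:|q_i|\le\bar q_i\}$.

Fix a far-end bus $\ell$ and call $\mathcal P_\ell$ the *trunk*. Choose units so that $X_{\ell\ell}=1$ and $\sum_i\bar q_i=1$. Since $X\succ0$, we can write $v^{env}-v^{nom}=-Xw$. We call $w$ the *load*.

**Assumption 1.** The load is constant in time, and $\|w\|_1\le1$.

**Assumption 2.** At times $t=0,1,\dots$, the voltage deviation $e=v-v^{nom}$ is
$$e_i(t)=\sum_mX_{im}\big(q_m(t)-w_m\big)+z(t)+X_{i\ell}\,u(t).\tag{1}$$
The substation fluctuations $z(t)$ and far-end load fluctuations $u(t)$ are uniform on $[-\sigma,\sigma]$, where $0<\sigma\le1$. They are mutually independent and independent of $w$.

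Both assumptions hold unless stated otherwise. We put $B=\ln(1+2/\sigma)>1$. The letters $c,C$ denote positive absolute constants.

### B. Voltage Control Problem

We use the objective of [1], shifted by a constant, with a common cost parameter $\eta\in(0,1]$:
$$F(q)=\sum_i\frac{\eta}{2\bar q_i}q_i^2+\frac12(q-w)^\top X(q-w).\tag{2}$$
Let $q^*$ minimize $F$ over $\mathcal S_q$, and let $G(q)=F(q)-F(q^*)$ be the *optimality gap*. Up to a term that does not depend on the controller, the sampled transient cost of [1] is $\sum_t\gamma^tG(q(t))$.

The *uniform line* has $X_{im}=\min(i,m)/n$, $\bar q_i=1/n$ and $\ell=n$. Put $L=X^{-1}$. With the conventions $x_0=0$ and $x_{n+1}=x_n$,
$$(Lx)_i=n(2x_i-x_{i-1}-x_{i+1}),\qquad x^\top Lx=n\sum_{i=1}^n(x_i-x_{i-1})^2,\qquad x^\top Xx=\frac1n\sum_{i=1}^n\Big(\sum_{m\ge i}x_m\Big)^2.\tag{3}$$
For $l=1,\dots,n$, the vector $\phi_l(i)=\sin\frac{(2l-1)\pi i}{2n+1}$ is an eigenvector of $X$. It has $\|\phi_l\|_2^2=(2n+1)/4$ and eigenvalue
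$$\lambda_l=\Big(4n\sin^2\tfrac{(2l-1)\pi}{4n+2}\Big)^{-1}\in\Big[\frac{n}{10l^2},\frac{3n}{l^2}\Big].\tag{4}$$
The condition number $\kappa$ of $\nabla^2F=X+\eta nI$ is therefore of order $N^2$, where
$$N=\min\{n,\eta^{-1/2}\}.$$

## III. Joint Transient and Steady-State Performance as a Minimax Problem

We first specify the admissible controllers. We then construct one that Section IV will show to be optimal in order.

**Definition 1 (Controller of range $R$).** Let $R\ge0$ be an integer. A controller of range $R$ starts from $q(0)=0$ and keeps $q(t)\in\mathcal S_q$. Each $q_i(t)$ is a measurable function of:

1. a shared random seed $\omega$, independent of $(w,z,u)$;
2. the loads $w_m$ with $d(i,m)\le Rt$;
3. the readings $e_m(t')$ with $t'<t$ and $d(i,m)\le R(t-t')$.

These functions may depend on the feeder and on the distribution of the load. Range $0$ means no communication, although each bus may meter its own load exactly. This includes every deployed TASRL controller whose sampling time $h$ and barrier parameter $\alpha$ satisfy $h\alpha\le1$. Range $R$ allows $R$ rounds of unlimited messages between neighbors in each step.

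The best guarantee after $T$ steps is
$$G_T^\star(R)=\inf_{\text{controllers of range }R}\ \sup_{\|w\|_1\le1}\mathbb E\,G(q(T)).$$

*Controller synthesis by signalling.* On the uniform line, let $T\ge3$ and $\sigma\le(3n)^{-4}$. Set
$$P=\lfloor\sigma^{-1/2}\rfloor,\qquad \tau=\lfloor(T-1)/2\rfloor,\qquad K=\min\{n,\lfloor\tau\log_2P/16\rfloor\}.$$
If $K=0$, keep $q=0$. Otherwise put $p=\lceil n/K\rceil$, $\delta=p/n\in[1/K,2/K]$ and $K'=\lceil n/p\rceil\le K$. The *sample buses* are $b_j=\min(jp,n)$ for $1\le j\le K'$. Algorithm 1 uses fixed maps $H_j:\mathbb Z\to\{0,\dots,P-1\}^\tau$, which are chosen in the proof below.

---

**Algorithm 1. Voltage control by signalling through the feeder.** Injections that are not mentioned are zero.

1. At $t=0$, bus $b_j$ rounds $e_{b_j}(0)/\delta^2$ to the nearest integer $\xi_j$.
2. At $t=1,\dots,\tau$, bus $b_j$ injects $H_j(\xi_j)_t/(nPb_j)$. Bus $n$ decodes $D_t=\sum_jH_j(\xi_j)_t\bmod P$.
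3. At time $\tau+t$, for $t=1,\dots,\tau$, bus $n$ injects $D_t/(nP)$. Every bus decodes $D_t$.
4. Every bus recovers $\xi$ and forms the piecewise linear interpolant $\hat\Delta$ of the points $(jp,\delta^2\xi_j)$, with $\xi_0=0$.
5. From time $2\tau+1$ on, each bus applies its component of the minimizer $\hat q$ of $\frac12q^\top(X+\eta nI)q+q^\top\hat\Delta$ over $\mathcal S_q$.

---

**Proposition 1.** *On the uniform line with $T\ge3$ and $\sigma\le(3n)^{-4}$, the maps $H_j$ can be chosen so that Algorithm 1 is a controller of range $0$ with*
$$G(q(T))\le C\max\{(TB)^{-2},n^{-2}\}$$
*for every admissible load and every realization of the noise.*

*Proof.* Since $P\ge9$, we have $B\le\ln(1+2(P+1)^2)\le3\ln P$. Also $\tau\ge T/4$, so $\tau\log_2P\ge TB/12$. If $K=0$, then $TB<192$ and the bound $G(0)\le1/2$ suffices. Otherwise $K\ge\min\{n,TB/384\}$, and it suffices to show $G(\hat q)\le10/K^2$.

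Define $\Delta_i=-\frac1n\sum_m\min(i,m)w_m$ for all integers $i\ge0$. This equals $-(Xw)_i$ for $1\le i\le n$ and is constant for $i\ge n$. Since $2\sigma\le\delta^2/2$, we have $|\xi_j-\Delta_{jp}/\delta^2|\le1$. For each $m$, the sequence $j\mapsto\min(jp,m)/n$ is concave with increments in $[0,\delta]$. Hence
$$|\xi_1|+\sum_{j=1}^{K'-1}|\xi_{j+1}-2\xi_j+\xi_{j-1}|\le\frac2\delta+4K'\le6K.$$
At most $2^{K'}\binom{6K+K'}{K'}\le2^{8K}$ integer vectors satisfy this inequality.

Choose the values of the $H_j$ independently and uniformly. Two distinct such vectors have the same hash $\sum_jH_j(\xi_j)\bmod P$ with probability $P^{-\tau}\le2^{-16K}$. By the union bound, some choice makes the hash injective on them. Fix that choice.

All injections have magnitude at most $1/n$. In step 2, $e_n(t)-e_n(0)$ equals $\sum_jH_j(\xi_j)_t/(n^2P)$ up to an error of at most $4\sigma$. In step 3, $e_i(\tau+t)-e_i(0)$ equals $iD_t/(n^2P)$ up to the same error. Since $4\sigma<1/(2n^2P)$, all decoding is exact.

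Interpolating $i\mapsto\min(i,m)/n$ between multiples of $p$ changes at most $p$ values, each by at most $\delta/4$. The errors in the samples contribute at most $\delta^2$ per bus. Thus $\|\Delta-\hat\Delta\|_1\le\frac54n\delta^2$. Optimality of $\hat q$ for $\hat\Delta$ gives
$$G(\hat q)\le(\hat q-q^*)^\top(\Delta-\hat\Delta)\le\tfrac2n\|\Delta-\hat\Delta\|_1\le\frac{10}{K^2}.\qquad\blacksquare$$

Algorithm 1 serves to locate the limit. It needs very small noise and decodes by exhaustive search, so we do not propose it for deployment.

## IV. Transient and Steady-State Performance Limits

The hard disturbances are evenly spaced point loads with random signs. The signs are balanced within groups, which keeps the initial gap small.

**Definition 2 (Balanced point load).** On the uniform line, let $a=r/n\le2^{-27}$ with $r$ a positive integer. Put $M=2^{20}$, and let $k$ be the largest multiple of $M$ with $32(k+1)a\le1$. Split $1,\dots,k$ into consecutive groups of size $M$. Independently in each group, draw signs $s_j\in\{\pm1\}$ uniformly subject to having sum zero. The *balanced point load of size $a$* has $w_{i_j}=as_j$ at the buses $i_j=32rj$, and is zero elsewhere.

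This choice gives $1/64\le ka\le1/32$, so Assumption 1 holds.

**Theorem 1 (Limit on joint performance).** *On the uniform line, let $w$ be the balanced point load of size $a\ge\sqrt\eta$. Then $\mathbb E\,G(0)\le2^{19}a^2$, and every realization satisfies $\|X(q^*-w)\|_\infty\le\frac32a^2$. Every controller of range $R$ has*
$$\mathbb E\,G(q(t))\ge\frac{a^2}{192},\qquad \mathbb E\,\|X(q(t)-w)\|_\infty\ge4a^2\tag{5}$$
*at every time $t$ such that*
$$tB\le2^{-24}/a\qquad\text{and}\qquad 8Rt+4\le an.\tag{6}$$

To interpret the theorem, take a safe band of half-width $b=3a^2$. The optimal voltages lie in the inner half of this band, so the safety assumption on the optimum in [1] holds. Yet without communication, and with $an\ge4$, the expected worst-bus deviation exceeds $b$ for order $b^{-1/2}/B$ steps. The deviation in (5) does not count the current fluctuation.

**Corollary 1.** *The following hold on the uniform line.*

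*(i) If $T\ge1$ and $TB\le c\min\{\eta^{-1/2},\,n/(RT+1)\}$, then*
$$G_T^\star(R)\ge c\,(TB)^{-2}.$$
*If also $T\ge3$ and $\sigma\le(3n)^{-4}$, then $G^\star_T(R)\le C(TB)^{-2}$.*

*(ii) If $N\ge C$, there is a random load for which every controller of range $0$ satisfies*
$$\mathbb E\sum_{t\ge0}\gamma^tG(q(t))\ge c\min\Big\{\frac NB,\frac1{1-\gamma}\Big\}\,\mathbb E\,G(0)\qquad\text{for all }\gamma\in(0,1).$$
*A centralized controller with the same voltage readings makes the sum equal to $G(0)$.*

The proofs rest on the next lemma, which allows any tree, reactances and capacities. Let $\rho(i)=|\mathcal P_i\cap\mathcal P_\ell|$ be the position along the trunk at which bus $i$ is attached. We use natural logarithms, the chain rule for mutual information, and Pinsker's inequality $\|\mu-\nu\|_1\le\sqrt{2D(\mu\|\nu)}$ [17].

**Lemma 1 (Two-channel inequality).** *On any radial feeder, let $i_1,\dots,i_k$ be distinct trunk buses, ordered away from the substation. Let $w_{i_j}=as_j$ with $0<ka\le1$, and let $w$ vanish elsewhere. The random vector $s\in\{\pm1\}^k$ may have any law. For a controller of range $R$ and a time $T$, define*
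$$\beta_j=\max_{i:\,|\rho(i)-\rho(i_j)|>RT}\frac{|\mathbb E[s_jq_i(T)]|}{\bar q_i},\qquad \mu_j=\mathbb E\big|\mathbb E[s_j\mid s_{>j}]\big|+\mathbb E\big|\mathbb E[s_j\mid s_{<j}]\big|,$$
*where an empty maximum is zero. Then*
$$\sum_{j=1}^k\beta_j\le\sum_{j=1}^k\mu_j+2\sqrt{kTB}.$$

For independent fair signs, $\mu_j=0$. The average correlation is then at most $2\sqrt{TB/k}$, however many inverters there are.

*Proof.* Define two scalar signals,
$$y(t)=\sum_mX_{\ell m}(q_m(t)-w_m)+z(t),\qquad f(t)=\sum_m(q_m(t)-w_m)+u(t),$$
and the far-end and substation records,
$$Y^+=\big(\omega,(u(t),y(t))_{t<T}\big),\qquad Y^-=\big(\omega,(z(t),f(t))_{t<T}\big).$$

*Each record carries little information.* Since $0\le X_{\ell m}\le1$, we have $|y(t)|\le2+\sigma$. The differential entropy of $y(t)$ is therefore at most $\ln(4+2\sigma)$ under any conditioning.

Given $s$, $\omega$, the whole sequence $u$, and $z(0),\dots,z(t-1)$, the variable $y(t)$ is uniform on an interval of length $2\sigma$. These data determine $y(0),\dots,y(t-1)$. Conditioning reduces entropy, so
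$$I\big(s;y(t)\mid\omega,u,y(0),\dots,y(t-1)\big)\le\ln(4+2\sigma)-\ln(2\sigma)=B.$$
Sum over $t<T$ and use the independence of $s$ and $(\omega,u)$. The same argument applies to $f$, with $z$ and $u$ exchanged. Hence
$$I(s;Y^+)\le TB,\qquad I(s;Y^-)\le TB.\tag{7}$$

*Each record determines one side of the feeder.* If $\rho(m)<\rho(i)$, then $\mathcal P_i\cap\mathcal P_m=\mathcal P_\ell\cap\mathcal P_m$, so $X_{im}=X_{\ell m}$. Likewise, $X_{im}=X_{i\ell}$ if $\rho(m)>\rho(i)$. Thus (1) can be written in two ways:
$$e_i(t)=y(t)+X_{i\ell}u(t)+\sum_{m:\,\rho(m)\ge\rho(i)}(X_{im}-X_{\ell m})(q_m(t)-w_m),\tag{8}$$
$$e_i(t)=z(t)+X_{i\ell}f(t)+\sum_{m:\,\rho(m)\le\rho(i)}(X_{im}-X_{i\ell})(q_m(t)-w_m).\tag{9}$$

Fix $j$. We claim that if $\rho(i)>\rho(i_j)+Rt$, then $q_i(t)$ for $t\le T$, and $e_i(t)$ for $t<T$, are functions of $(Y^+,s_{>j})$.

We use induction on $t$ and the inequality $|\rho(i)-\rho(m)|\le d(i,m)$. Every load $w_m$ available to $q_i(t)$ has $\rho(m)>\rho(i_j)$, so it is determined by $s_{>j}$. Every available reading $e_m(t')$ has $t'<t$ and $\rho(m)>\rho(i_j)+Rt'$, so the induction hypothesis covers it. This proves the claim for all the injections in question at time $t$. Identity (8) then proves it for the readings at time $t$.

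The same induction with (9) shows that $q_i(T)$ is a function of $(Y^-,s_{<j})$ whenever $\rho(i)<\rho(i_j)-RT$.

*The loads share the records.* Put $I_j^+=I(s_j;Y^+\mid s_{>j})$ and $I_j^-=I(s_j;Y^-\mid s_{<j})$. If $\rho(i)>\rho(i_j)+RT$, the claim and the Pinsker and Jensen inequalities give
$$\frac{|\mathbb E[s_jq_i(T)]|}{\bar q_i}\le\mathbb E\big|\mathbb E[s_j\mid Y^+,s_{>j}]\big|\le\mathbb E\big|\mathbb E[s_j\mid s_{>j}]\big|+\sqrt{2I_j^+}.$$
The upstream bound is analogous. Therefore $\beta_j\le\mu_j+\sqrt{2(I_j^++I_j^-)}$. By the chain rule and (7), $\sum_jI_j^\pm=I(s;Y^\pm)\le TB$. The Cauchy–Schwarz inequality completes the proof. $\blacksquare$

### A. Proof of Theorem 1

*Step 1: the signs are hard to predict.* Suppose $j$ is the $p$th index of its group. Given $s_{>j}$, the first $p$ signs of the group are exchangeable and their sum is known. Hence $\mathbb E[s_j\mid s_{>j}]$ equals their average. Distinct signs in a group are negatively correlated, so this average has second moment at most $1/p$. The same holds in reverse order, which gives
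$$\sum_j\mu_j\le\frac{2k}M\sum_{p=1}^Mp^{-1/2}\le\frac{4k}{\sqrt M}=\frac k{256}.$$
By (6) and $ka\ge1/64$, we have $tB\le2^{-18}k$. Lemma 1 at time $t$ yields $\sum_j\beta_j\le k/128$.

*Step 2: the controller leaves much of the load uncompensated.* Define
$$\psi_j(i)=\Big(1-\frac{|i-i_j|}{32r}\Big)_+,\qquad\psi=\sum_js_j\psi_j.$$
Then $\sum_i\psi_j(i)=32r$ and $\psi^\top w=ka$. For the at most $2Rt+1$ buses within distance $Rt$ of $i_j$, use $|q_i|\le1/n$. For the other buses, use $\beta_j$. With (6), this gives
$$\mathbb E\,\psi^\top q(t)\le\frac{k(2Rt+1)}n+32a\sum_j\beta_j\le\frac{ka}4+\frac{ka}4.$$
Thus $x=w-q(t)$ satisfies $\mathbb E\,\psi^\top x\ge ka/2$.

The function $\psi$ is linear on $k+1$ intervals of length $32r$ and is zero afterwards. It changes by $1$ in absolute value on the first and last intervals, and by at most $2$ on the others. By (3), $\psi^\top L\psi\le k/(8a)$. Also $\|L\psi_j\|_1\le1/(8a)$, so $\|L\psi\|_1\le k/(8a)$.

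Now use $(\psi^\top x)^2\le(\psi^\top L\psi)(x^\top Xx)$ and $\psi^\top x\le\|L\psi\|_1\|Xx\|_\infty$. Taking expectations gives
$$\mathbb E\,F(q(t))\ge\tfrac12\mathbb E\,x^\top Xx\ge ka^3,\qquad\mathbb E\|Xx\|_\infty\ge4a^2.$$

*Step 3: a better dispatch is feasible.* Set $\tilde q_i=s_j/n$ for $i_j\le i<i_j+r$, and $\tilde q_i=0$ elsewhere. Its control cost is $\eta ka/2\le ka^3/2$. For each $j$, the nonzero tail sums of $\tilde q-w$ have magnitudes $1/n,\dots,(r-1)/n$. By (3), the second term of (2) is at most $ka^3/6$. Hence $F(q^*)\le\frac23ka^3$, and
$$\mathbb E\,G(q(t))\ge ka^3/3\ge a^2/192.$$
This proves (5).

*Step 4: the initial gap is small.* Complete groups cancel, so each tail sum of $w$ has second moment at most $Ma^2$. By (3), $\mathbb E\,G(0)\le\frac12\mathbb E\,w^\top Xw\le2^{19}a^2$.

*Step 5: the optimal voltages are small.* Let $e^*=X(q^*-w)$, and define
$$g_i=\eta+\frac1{2n^2}\sum_j(r-|i-i_j|)_+^2.$$
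The summands have disjoint supports, so $g_i\le\frac32a^2$. By (3), $(Lg)_{i_j}=(2r-1)/n$, and $(Lg)_i\ge-1/n$ at all other buses. Thus $(Lg)_i\ge|w_i|-1/n$ everywhere.

Suppose $e^*-g$ has a positive maximum, and let $i$ be its smallest maximizer. Then (3) gives $(L(e^*-g))_i>0$. However, $e_i^*>\eta$ implies $\partial_iF(q^*)=\eta nq_i^*+e_i^*>0$, which forces $q_i^*=-1/n$. Consequently
$$(L(e^*-g))_i=q_i^*-w_i-(Lg)_i\le-w_i-|w_i|\le0,$$
a contradiction. Hence $e^*\le g$. Replacing $w$ by $-w$ gives $-e^*\le g$. $\blacksquare$

### B. Proof of Corollary 1

(i) Suppose $TB\le2^{-31}\min\{\eta^{-1/2},n/(RT+1)\}$. Let $a$ be the largest multiple of $1/n$ not exceeding $2^{-27}/(TB)$. Then $a\le2^{-27}$ and $a\ge2^{-28}/(TB)$. It follows that $a\ge\sqrt\eta$ and $an\ge8(RT+1)$, so Theorem 1 applies at time $T$. The worst load is at least as bad as the average, which proves the lower bound. Proposition 1 gives the upper bound.

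(ii) Let $a$ be the smallest multiple of $1/n$ that is at least $4/N$. Then $a\ge\sqrt\eta$ and $an\ge4$. Also $a\le5/N\le2^{-27}$ when $N\ge C$. Theorem 1 gives $\mathbb E\,G(q(t))\ge c\,\mathbb E\,G(0)$ for all $t\le t_0=\lfloor2^{-24}N/(5B)\rfloor$. The claim follows from
$$\sum_{t=0}^{t_0}\gamma^t\ge\tfrac12\min\{t_0+1,(1-\gamma)^{-1}\}.$$
Finally, $-Le(0)$ agrees with $w$ except at buses $1$ and $n$, where this load vanishes. A centralized controller can therefore apply $q^*$ from time $1$ on. $\blacksquare$

### C. Sensor Noise

Lemma 1 and Theorem 1 also hold when the fluctuations in Assumption 2 are replaced by independent $\mathcal N(0,\sigma^2)$ errors in all readings. The only change is that $B=\frac12\ln(1+8n/\sigma^2)$.

Indeed, $\|\mathbf 1\|_2^2+\|X_{\cdot\ell}\|_2^2\le2n$. The error vector therefore has the law of $z\mathbf 1+uX_{\cdot\ell}+\zeta$, where $z,u,\zeta$ are independent Gaussians and $z,u$ have variance $\sigma^2/(2n)$. Include the sequence $\zeta$ in the seed. The variances of $y(t)$ and $f(t)$ are at most $4+\sigma^2/(2n)$, so the Gaussian maximum-entropy bound gives (7). The rest of both proofs is unchanged.

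## V. Comparison with Gradient-Based Controllers

We now compare two existing designs with these limits. The sampled TASRL update [1] is
$$q(t+1)=q(t)+h\big[\pi-\nabla F(q(t))\big]_{\alpha(-\bar q-q(t))}^{\alpha(\bar q-q(t))},\tag{10}$$
where the brackets denote clipping and the policy $\pi_i$ vanishes whenever $|e_i|\le b$. Both arguments below are standard. The second uses the method of [18], with gradient errors handled in the spirit of [19].

**Proposition 2.** *Consider the uniform line.*

*(i) Suppose there is no noise, $h\alpha=1/2$ as in the experiments of [1], and $0<h\lambda_{\max}(\nabla^2F)\le2$. If $1/b\le T\le(N/17)^2$, then some admissible load gives $G(q(T))\ge c/T$ under (10), for every such policy $\pi$.*

*(ii) For every $\sigma$ and $T\ge1$, an accelerated projected gradient controller of range $0$ achieves $G(q(T))\le4/(T+1)^2+4\sigma$.*

*Proof.* (i) Take $l=\lceil16\sqrt T\rceil\le N$, $w=\phi_l/(2n)$ and $\nu=\lambda_l+\eta n$. By (4), $\nu\le4n/l^2$ and $h\le20/n$, so $h\nu\le1/(3T)$. The optimum is $q^*=(\lambda_l/\nu)w$, and the plain gradient iterates are $q(t)=(1-(1-h\nu)^t)q^*$.

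Along these iterates, $|e_i|\le\lambda_l/(2n)\le1/T\le b$, so the policy vanishes. Also $|q_i|\le1/(2n)$ and each increment is at most $1/(6n)$, so clipping is inactive. They are therefore the iterates of (10), and
$$G(q(T))=\frac{\lambda_l^2}{2\nu}\|w\|_2^2(1-h\nu)^{2T}\ge\frac n{800l^2}\cdot\frac1{8n}\cdot\frac13\ge\frac cT.$$

(ii) Let $\theta_0=1$, and define $\theta_t\in(0,1)$ by $\theta_t^2=(1-\theta_t)\theta_{t-1}^2$. Then $\theta_t\le2/(t+2)$. Starting from $x_0=p_0=0$, set for $t<T$
$$q(t)=(1-\theta_t)x_t+\theta_tp_t,\qquad p_{t+1}=\Pi_{\mathcal S_q}\Big(p_t-\frac{\eta nq(t)+e(t)}{2n\theta_t}\Big),\qquad x_{t+1}=(1-\theta_t)x_t+\theta_tp_{t+1},$$
and apply $q(T)=x_T$. All operations are local, and all injections are feasible.

The measured gradient has error at most $2\sigma$ in each coordinate, and $\|q^*-p_{t+1}\|_1\le2$. Convexity, the bound $\nabla^2F\preceq2nI$, and optimality of the projection give
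$$G(x_{t+1})-4\sigma\le(1-\theta_t)\big(G(x_t)-4\sigma\big)+n\theta_t^2\big(\|p_t-q^*\|_2^2-\|p_{t+1}-q^*\|_2^2\big).$$
Divide by $\theta_t^2$ and sum over $t<T$. Since $n\|q^*\|_2^2\le1$, we obtain $G(x_T)-4\sigma\le\theta_{T-1}^2$. $\blacksquare$

The step-size bound in (i) is necessary for local stability at an interior optimum inside the band, where the policy is inactive. Under the conditions of (i), training the policy cannot improve the worst-case exponent beyond $1$. Momentum raises it to $2$. For $\sigma=T^{-2}$ and $T$ in the range of Corollary 1(i), no controller improves on the guarantee in (ii) by more than a factor $O(\log^2(T+1))$.

## VI. Conclusions

On the linearized uniform line, the best worst-case optimality gap after $T\ge3$ steps is of order $(T\log(1/\sigma))^{-2}$, provided $\sigma\le(3n)^{-4}$ and $TB\le c\sqrt\kappa$. The lower bound holds for every $\sigma\in(0,1]$ over the same range of $TB$. Thus the worst-case rate of TASRL can be improved quadratically, and any further gain is limited to a squared logarithm of the noise level.

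Our constants are too weak to give numerical bounds for the 13-bus and 123-bus feeders of [1], and the results do not contradict the gains observed there. It remains open to obtain practical constants, to find the exact logarithmic factor at larger noise, and to extend the two-channel inequality to nonlinear power flow.
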